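# ON ALMOST PERIODIC ERRORS IN MONOTONE EVOLUTION EQUATIONS AND THE PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Gamma$ be a subgroup of $\mathbb R$. We determine when every bounded solution of $u'+Au\ni f$ is asymptotically almost periodic, for all maximal monotone operators $A$ in $\mathbb R^N$ and all almost periodic $f$ with frequencies in $\Gamma$. This happens exactly when $N\le2$, or $\Gamma$ is cyclic, or $N=3$ and every rank one subgroup of $\Gamma$ is cyclic. In all other cases even the time averages of a bounded solution can diverge. In particular, for continuous quasi-periodic forcing, a question raised by Haraux in 1977 has a positive answer in $\mathbb R^N$ if and only if $N\le3$. The same classification holds for the proximal point algorithm with errors sampled from $f$, provided the steps are non-summable and sufficiently small, depending on $A$ and $f$.

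*Mathematics Subject Classification*: 47H05, 34C27, 34G25, 47J25.

*Key words and phrases*: Maximal monotone operator, Almost periodic solution, Frequency module, Holonomy, Inexact proximal point algorithm.

## 1. INTRODUCTION

Let $\mathbb R^N$ carry its usual inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. A set-valued operator $A$ in $\mathbb R^N$, with domain $\mathcal D(A)$, is monotone if $\langle a-a',x-x'\rangle\ge0$ whenever $a\in A(x)$ and $a'\in A(x')$. It is maximal monotone if it has no proper monotone extension. By Zorn's lemma, every monotone operator has a maximal monotone extension.

The proximal point algorithm of Martinet [15] and Rockafellar [18] is

$$y_n=(I+\lambda_nA)^{-1}(y_{n-1}+e_n),\qquad n=1,2,\dots,\tag{1}$$

with steps $\lambda_n>0$ and errors $e_n$. For summable errors its behaviour was described by Brézis and Lions [4]. Ahmadi and Khatibzadeh [1] carried their convergence theorems over to Hadamard manifolds, by showing that summable errors preserve convergence of the exact algorithm. When the errors persist, one can still obtain approximate zeros [14, 21], and periodic perturbations have been studied in [16]. It is natural to ask what takes the place of convergence when the errors oscillate with several frequencies. We consider this question on the flat Hadamard manifold $\mathbb R^N$, where an error vector can be prescribed independently of the iterate.

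As recalled in [1], the scheme (1) discretizes the equation

$$u'(t)+Au(t)\ni f(t).\tag{2}$$

For (2) our question is a problem of Haraux dating from 1977 [11, Problem 1.1]: if $f$ is almost periodic, is every solution with relatively compact range asymptotically almost periodic? The answer is positive for constant $f$ by Dafermos and Slemrod [7]. Haraux proved it for periodic $f$ [9], for linear operators and subdifferentials (see [11]), and for $N\le2$ [10]. A positive answer for all $N$ was stated in [12], but Haraux [11] points out an error in the proof and lists the case $N=3$ as open.

We collect the known facts that we need.

**Proposition 1.1.** ([3, Lemma 3.1, Theorem 3.4, Proposition 3.8]). *Let $A$ be maximal monotone in $\mathbb R^N$, $f$ continuous and $x\in\overline{\mathcal D(A)}$. There is a unique continuous $u$ on $[0,\infty)$ with $u(0)=x$ that is locally absolutely continuous on $(0,\infty)$ and satisfies (2) almost everywhere. If $v$ is a solution with forcing $g$, then*

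$$|u(t)-v(t)|\le|u(s)-v(s)|+\int_s^t|f-g|,\qquad s\le t.\tag{3}$$

**Proposition 1.2.** ([19, Chapter 12], [2, Theorem 2.2]). *Let $A$ be maximal monotone in $\mathbb R^N$. Its graph is closed, and $\overline{\mathcal D(A)}$ and $A^{-1}(0)$ are convex. In the interior of $\overline{\mathcal D(A)}$, $A$ has nonempty values and is locally bounded. On the boundary its values are empty or unbounded. The set where $A$ has more than one value has $\sigma$-finite $(N-1)$-dimensional Hausdorff measure.*

**Definition 1.3.** A bounded continuous $f:\mathbb R\to\mathbb R^N$ is *almost periodic* if the uniform closure $\Omega$ of its translates is compact. Its *module* $\operatorname{Mod}(f)$ is the subgroup of $\mathbb R$ generated by its Fourier exponents, and $f$ is *quasi-periodic* if this group is finitely generated. A function $u$ is *asymptotically almost periodic* if $u(t)-v(t)\to0$ as $t\to+\infty$ for some almost periodic $v$.

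We write $\omega\cdot t=\omega(\cdot+t)$ for $\omega\in\Omega$. This flow is isometric, and all its half orbits are dense. Every orbit of an equicontinuous flow on a compact metric space is almost periodic.

**Proposition 1.4.** (Bohr; see [13]). *If $\chi:\Omega\to\mathbb C\setminus\{0\}$ is continuous, then $\arg\chi(\omega\cdot t)=\gamma t+O(1)$ for some $\gamma\in\operatorname{Mod}(f)$.*

Our purpose is to decide Haraux's problem for every finite dimension $N$ and every subgroup $\Gamma$ of $\mathbb R$. Consider the conditions

- **(C1)** $N\le2$;
- **(C2)** $\Gamma$ is cyclic;
- **(C3)** $N=3$, and $\Gamma\cap\mathbb Q\gamma$ is cyclic for every $\gamma\in\Gamma$.

If one of them holds and $\operatorname{Mod}(f)\subset\Gamma$, then all bounded solutions of (2) are asymptotically almost periodic (Theorem 2.7). The new case is (C3). It covers every quasi-periodic forcing in $\mathbb R^3$, with no smoothness or Diophantine assumption. If none of the conditions holds, then for suitable $A$ and $f$ a bounded solution has divergent averages (Theorem 3.7). In $\mathbb R^4$ this occurs with any two rationally independent frequencies. In that example we claim only continuity of $f$, and $A$ may be multivalued. Section 4 transfers these results to (1) with sufficiently small steps.

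Both directions concern a disc that moves rigidly under (2). In $\mathbb R^3$ its normals fill a set of area zero, which makes its holonomy locally constant. In $\mathbb R^4$ it can be turned through a continuously adjustable angle.

Several ingredients are classical. Lemma 2.1 belongs to the theory of contractive processes [7, 9]. Lemma 3.3 uses a form of Lexell's theorem on spherical triangles. Trading a loop for many small loops of the same total area is familiar from Hölder maps into the Heisenberg group [20]. The passage from rotations to divergent averages follows an idea of Furstenberg [8].

## 2. CONVERGENCE RESULTS FOR THE EVOLUTION EQUATION

In this section $A$ is maximal monotone, $f$ is almost periodic, and $u$ is a bounded solution of (2) on $[0,\infty)$. Let $\Phi_\omega^tx$ be the value at time $t\ge0$ of the solution with forcing $\omega\in\Omega$ and initial value $x$. By (3), it is jointly continuous, and nonexpansive in $x$.

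**Lemma 2.1.** *There are congruent compact convex sets $C_\omega\subset\overline{\mathcal D(A)}$, depending continuously on $\omega$, such that $\Phi^t_\omega$ maps $C_\omega$ isometrically onto $C_{\omega\cdot t}$. Moreover, $u(t)-\Phi_f^tx\to0$ for some $x\in C_f$.*

*Proof.* Let $K_\omega$ be the fibres of the set of cluster points of $(f\cdot t,u(t))$ as $t\to\infty$. They are nonempty and compact, and $\Phi^t_\omega(K_\omega)=K_{\omega\cdot t}$. Call a map *expanding* if it decreases no distance. Right inverses of the maps $\Phi^t_\omega$ are expanding.

Given $\omega,\omega'$, choose $t_i\to\infty$ with $\omega\cdot(-t_i)\to\omega'$. A pointwise cluster point of expanding maps $K_\omega\to K_{\omega\cdot(-t_i)}$ is an expanding map $K_\omega\to K_{\omega'}$. An expanding self-map of a compact metric space is a surjective isometry [5, Section 1.6]. Composing in both orders, we see that every expanding map between two fibres is a surjective isometry. So the fibres are congruent, and $\Phi^t_\omega$ is isometric on them. If $\omega_i\to\omega$, a Hausdorff limit of $K_{\omega_i}$ is a congruent subset of $K_\omega$, hence equals $K_\omega$. This proves continuity.

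It follows that $\operatorname{dist}(u(t),K_{f\cdot t})\to0$. Choose $x_i\in K_f$ with $u(i)-\Phi^i_fx_i\to0$. By (3), any cluster point $x$ of $\{x_i\}$ has the stated property.

Finally put $C_\omega=\operatorname{conv}K_\omega$. The map $\Phi_\omega^t$ agrees on $K_\omega$ with a Euclidean isometry $R$. The fixed point set of the nonexpansive map $R^{-1}\Phi^t_\omega$ is convex, so the two maps agree on $C_\omega$. ∎

Let $k$ be the dimension of $C_\omega$, let $c(\omega)$ be its centroid, and let $C\subset\mathbb R^k$ be a congruent copy with centroid $0$. A *frame* over $\omega$ is a linear isometry $E:\mathbb R^k\to\mathbb R^N$ with $c(\omega)+E(C)=C_\omega$. The function $c$ is continuous. The pairs $(\omega,E)$ form a compact space $Y$, on which $\Phi$ induces a continuous flow $(\omega\cdot t,E(t))$, $t\in\mathbb R$. With $c(t)=c(\omega\cdot t)$, each function

$$v_x(t)=c(t)+E(t)x,\qquad x\in C,$$

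is a solution on $\mathbb R$ with forcing $\omega$. Since $c(t)$ is almost periodic, it remains to study $E(t)$.

**Lemma 2.2.** *The integrals $\int_0^1(|c'|+|E'|)\,dt$ are bounded on $Y$. Along each orbit, the skew matrix $E^TE'$ is constant almost everywhere.*

*Proof.* Choose finitely many $x_i\in\mathcal D(A)$ whose convex hull contains a ball $B(x_0,\rho)$ of the affine hull of $\mathcal D(A)$. For $v=v_x$, monotonicity gives $\langle v',v-x_i\rangle\le L$ with a uniform constant $L$. The same inequality then holds for all points of the ball, so

$$\rho|v'|+\tfrac12\tfrac{d}{dt}|v-x_0|^2\le L.$$

Integration proves the first assertion.

For $h>0$ and almost all $t$, monotonicity gives

$$q(x,x'):=\langle\omega(t+h)-\omega(t),v_x(t+h)-v_{x'}(t)\rangle-\tfrac12\tfrac d{dt}|v_x(t+h)-v_{x'}(t)|^2\ge0 .$$

This expression is affine in each of $x,x'$, with bilinear part $\frac d{dt}\langle E(t+h)x,E(t)x'\rangle$. Add $q(x,x')$ and $q(-x,-x')$, and then replace $x$ by $-x$. For $x,x'$ near $0$ we obtain

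$$\left|\tfrac d{dt}\langle E(t+h)x,E(t)x'\rangle\right|\le q(0,0).$$

Let $t_0<t_1$ be points of differentiability of $c$ and $E$. Since $\omega$ is uniformly continuous,

$$\int_{t_0}^{t_1}q(0,0)\,dt\le\|\omega\cdot h-\omega\|_\infty\int_{t_0}^{t_1}|c(t+h)-c(t)|\,dt+\tfrac12|c(t_0+h)-c(t_0)|^2=o(h).$$

Thus $E(t_1)^TE(t_1+h)-E(t_0)^TE(t_0+h)=o(h)$. Divide by $h$ and let $h\to0$. ∎

In Lemmas 2.3 and 2.5 we assume that $N=3$, that $C$ is a round two-dimensional disc, and that the discs $C_\omega$ are not all parallel. Write $E=(E_1,E_2)$, $n=E_1\times E_2$ and

$$\beta=\int_0^1\langle E_1',E_2\rangle\,dt .$$

Such integrals are continuous under uniform convergence with bounded variation. By Lemma 2.2, $\beta$ is therefore continuous and invariant on $Y$. A change of frame alters at most its sign, so $|\beta|$ is constant.

A *rigid field* is a map $x\mapsto b\times x+a$. It is determined, continuously, by its values at three noncollinear points. Call $\omega$ *good* if all $v_x$ are differentiable at $t=0$ and satisfy the inclusion there. Since the graph of $A$ is closed, each orbit is good at almost all times. For good $\omega$ there is a rigid field $K_\omega(x)=b_\omega\times x+a_\omega$ with

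$$K_\omega(x)\in A(x)\quad(x\in C_\omega),\qquad E_i'(0)=-b_\omega\times E_i(0).\tag{4}$$

Call $p\in\mathbb R^3$ a *rigid point* if $A$ coincides near $p$ with a rigid field. These points form an open set on which that field is locally constant. Hence only countably many such fields occur.

**Lemma 2.3.** *The compact set $Z\subset S^2$ of unit normals to the discs $C_\omega$ has area zero.*

*Proof.* We first show that a point $p$ in the relative interior of two nonparallel discs $C_\omega,C_{\omega'}$ is rigid. Move $\omega,\omega'$ slightly along their orbits so that both become good. The discs still cross, and $p$ is still interior to their convex hull. Take a crossing point as origin and write $(K_\omega-K_{\omega'})(x)=b\times x+a$. For all small $x,x'$ in the respective planes, monotonicity gives

$$\langle a,x-x'\rangle-\langle b,x\times x'\rangle\ge0.$$

Taking $x=0$ or $x'=0$ gives $a=0$. The remaining bilinear form must then vanish. The vectors $x\times x'$ span $\mathbb R^3$, so $b=0$. Thus both discs lie in the convex zero set of the maximal monotone operator $A-K_\omega$. By monotonicity this operator equals $\{0\}$ in the interior of its zero set, so $p$ is rigid.

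We now distinguish three types of discs.

(a) *The relative interior contains no rigid point.* For $\omega$ in a small open subset of $\Omega$, the relative interiors contain graphs of affine functions $\ell_\omega$ over a common planar disc $B(0,\rho)$. Two nonparallel graphs of type (a) cannot meet. Hence

$$\rho\,|\nabla\ell_\omega-\nabla\ell_{\omega'}|\le|\ell_\omega(0)-\ell_{\omega'}(0)|.\tag{5}$$

So the planes of these discs form finitely many Lipschitz families, each parametrized by a bounded subset of $\mathbb R$. Their normals have area zero.

(b) *The relative interior contains a rigid point with $b\ne0$.* For small $|t|$ we have $E_i'=-b\times E_i$, so $|\langle b,n\rangle|=|\beta|$. These normals lie on countably many circles.

(c) *The relative interior contains a rigid point with $b=0$.* Then $n(t)$ is constant near $t=0$. It is not constant for all $t\ge0$, since the half orbit is dense. At the end of its interval of constancy we find a disc of type (a) or (b) with the same normal. ∎

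**Definition 2.4.** A nonempty compact set $\Sigma\subset\Omega$ is a *section* if, for some $\varepsilon>0$, the map $(\omega,t)\mapsto\omega\cdot t$ is a homeomorphism of $\Sigma\times(-\varepsilon,\varepsilon)$ onto an open set.

**Lemma 2.5.** *There is a section over which all the discs are parallel.*

*Proof.* By Proposition 1.2, the set $S$ of points of $\overline{\mathcal D(A)}$ where $A$ is not a singleton has $\sigma$-finite area. Moreover, $A$ is continuous at the other points of $\overline{\mathcal D(A)}$. Only countably many planes meet $S$ in positive area. Call $\omega$ *regular* if the plane of $C_\omega$ is not one of them.

If good points $\omega_i$ tend to a regular $\omega$, then by (4) the fields $K_{\omega_i}$ tend to the unique rigid field $K_\omega$ that agrees with $A$ on $C_\omega\setminus S$. Thus $b_\omega$ is defined at all good and all regular points, and is continuous at the regular ones. Overlapping regular discs in one plane have the same field, so each plane yields only countably many fields.

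Choose $e\in S^2$ such that $g(\omega)=\langle n,e\rangle^2$ is not constant. Along orbits $g$ is locally absolutely continuous, and at good points its derivative is

$$\dot g(\omega)=-2\langle n,e\rangle\langle b_\omega\times n,e\rangle .$$

We use this formula at regular points too. Fix an orbit. For almost every $y$ in the nondegenerate interval of values of $g$ on it, the level $\Lambda=g^{-1}(y)$ has the following properties.

1. All its points are regular. This excludes countably many $y$.
2. Its discs of type (a) lie in finitely many planes. This follows from (5), because a Lipschitz function on a bounded subset of $\mathbb R$ takes almost every value finitely often.
3. Its discs of type (b) have countably many normals. Indeed, on a circle the function $\langle n,e\rangle^2$ is constant or finite-to-one.
4. It contains a good point with $\dot g\ne0$. Indeed, an absolutely continuous function maps null sets, and the set where its derivative vanishes, to null sets.

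The map $\omega\mapsto(\pm n,b_\omega)$ is continuous on $\Lambda$, so its image is compact. The part of the image where $\dot g\ne0$ is relatively open and nonempty. It is also countable, since $\dot g=0$ for type (c). By Baire's theorem it has an isolated point. The preimage $\Sigma$ of this point is open and closed in $\Lambda$, and its discs are parallel.

Suppose that $\dot g>0$ on $\Sigma$, the other case being the same. There is a neighbourhood $U$ of $\Sigma$ with $U\cap\Lambda=\Sigma$ on whose good points $\dot g$ has a positive lower bound. Hence every orbit starting sufficiently near $\Sigma$ crosses $\Sigma$ exactly once in a short time interval about $0$. So $\Sigma$ is a section. ∎

Every orbit meets a section $\Sigma$ at times whose gaps are bounded above and away from zero. For $\omega\in\Sigma$ we denote these times by $t_j(\omega)$, $j\in\mathbb Z$, with $t_0=0$.

**Lemma 2.6.** *For every section $\Sigma$ and $\omega,\omega'\in\Sigma$,*

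$$\sup_j|t_j(\omega)-t_j(\omega')|\to0\quad\text{as }\|\omega-\omega'\|_\infty\to0.\tag{6}$$

*If all rank one subgroups of $\operatorname{Mod}(f)$ are cyclic, then $\Sigma$ contains a connected section.*

*Proof.* For each $\eta>0$, the set $\Sigma\cdot(-\eta,\eta)$ is a neighbourhood of $\Sigma$. The flow is isometric, so for close $\omega,\omega'$ every hitting time of one orbit is within $\eta$ of a hitting time of the other. For small $\eta$ this matching is bijective and order preserving, which proves (6).

By (6), the powers of the return map $T\omega=\omega\cdot t_1(\omega)$ are equicontinuous. So $T$ is an isometry for a compatible metric on $\Sigma$. Its orbits are dense in $\Sigma$. Identify points that are joined by a finite chain with steps less than $\eta$. This gives finitely many open and closed classes, say $m(\eta)$, which $T$ permutes cyclically. Each class is a section.

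The formula $\chi(\omega\cdot t)=\exp(2\pi it/t_1(\omega))$, for $\omega\in\Sigma$ and $0\le t\le t_1(\omega)$, defines a continuous function on $\Omega$. By Proposition 1.4,

$$\gamma:=2\pi\lim_{j\to\infty}j/t_j\in\operatorname{Mod}(f),\qquad\gamma>0.$$

The same argument for one class gives $\gamma/m(\eta)\in\operatorname{Mod}(f)$. By hypothesis $m(\eta)$ is therefore bounded. Choose $\eta$ for which it is maximal. The corresponding classes are compact and $\eta'$-chain connected for all $\eta'>0$, hence connected. ∎

**Theorem 2.7.** *Suppose that $(N,\Gamma)$ satisfies (C1), (C2) or (C3). Let $A$ be maximal monotone in $\mathbb R^N$, and let $f$ be almost periodic with $\operatorname{Mod}(f)\subset\Gamma$. For every bounded solution $u$ of (2) on $[0,\infty)$ there is an almost periodic solution $v$ with $u(t)-v(t)\to0$.*

*Proof.* By Lemma 2.1 it suffices to show that $E(t)$ is almost periodic. Under (C2), $f$ has a period $P$, so $E(t+P)=E(t)Q$ with a fixed orthogonal matrix $Q$, and the claim follows. If $k=N$, Lemma 2.2 gives $E(t)=E(0)e^{tB}$ with $B$ skew.

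Suppose next that the symmetry group of $C$ is finite. Distinct frames over one point are then at distance at least some $\varepsilon_0>0$. By compactness, frames over sufficiently close points are either as close as we wish or more than $\varepsilon_0/2$ apart. A pair of orbits cannot pass from one alternative to the other, so the flow on $Y$ is equicontinuous.

There remains the case (C3) with $C$ a round two-dimensional disc. Let $J$ be the rotation of $\mathbb R^2$ through $\pi/2$. By Lemma 2.2, the frame $E(t)e^{-\beta tJ}$ is parallel along the curve $n(t)$ in $S^2$. If all discs are parallel, we are done. Otherwise Lemmas 2.5 and 2.6 give a connected section $\Sigma$ whose discs have a common frame $E^0$. Let $E_\omega(t)$ be the evolution of $E^0$ from $\omega\in\Sigma$, with normal $n_\omega(t)$. By connectedness, $\beta$ is the same for all these orbits.

Fix $j$. The paths $n_\omega(t)$, with $t$ running from $0$ to $t_j(\omega)$, are rectifiable, lie in $Z$, and depend continuously on $\omega$. They have the same initial point and, by connectedness, the same final point. Project stereographically from a point outside $Z$. Form a loop from the path of $\omega$ and the reversed path of a fixed $\omega_0\in\Sigma$. Its winding number about any point outside $Z$ is continuous in $\omega$ and vanishes at $\omega_0$, so it is zero.

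By Green's formula for closed rectifiable curves, the holonomy angle of this loop is, up to sign, the integral of the winding number against spherical area. By Lemma 2.3 this integral vanishes. Hence the parallel transport $P_j$ along the path of $\omega$ does not depend on $\omega$, and

$$E_\omega(t_j(\omega))=P_jE^0e^{\beta t_j(\omega)J}.\tag{7}$$

By (6) and (7), the orbits of $(\omega,E^0)$ and $(\omega',E^0)$ are close at their hitting times, uniformly in $j$, when $\omega$ and $\omega'$ are close. The gaps are bounded, so the orbits are close at all times. Any other initial frame $E^0Q$ evolves as $E_\omega(t)Q$, and every orbit reaches $\Sigma$ in bounded time. Thus the flow on $Y$ is equicontinuous. ∎

## 3. DIVERGENCE RESULTS FOR THE EVOLUTION EQUATION

**Definition 3.1.** A *control* is a continuous forcing on a compact time interval that vanishes at both ends. It acts on initial values by solving (2) over that interval. Continuity of a family of controls refers to a common interval and the uniform norm.

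In this section $z$ denotes the last coordinate, and *horizontal* means contained in a hyperplane $z=\text{const}$. We use three simple observations.

- A solution for a monotone operator is a solution for each of its maximal extensions.
- Where an operator equals $(0,b(z))$ with $b$ continuous, a horizontal disc can be translated along any $C^1$ path $\gamma$ by the forcing $\gamma'+(0,b(\gamma_z))$.
- Let a convex cylinder be cut into closed slabs by horizontal hyperplanes accumulating only at its base $z=0$. Suppose an operator is monotone on each slab and equals $(0,b(z))$, with $b$ continuous, on these hyperplanes and on the base. Then it is monotone, as one sees by subdividing a segment at the hyperplanes.

**Lemma 3.2.** *There are a maximal monotone operator $A$ in $\mathbb R^3$, a unit disc $D\subset A^{-1}(0)$, integers $m_j\ge1$, and controls $f_j\to f_\infty$, such that $f_j$ rotates $D$ through $\pm\pi/m_j$ and $f_\infty$ acts on $D$ as the identity.*

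*Proof.* We work in the cylinder of points $(x,z)$ with $x\in\mathbb R^2$, $|x|\le7$, $0\le z\le1$. Put $A=(0,z)$ outside the layers $2h\le z\le3h$, where $h=4^{-j}$, $j\ge1$.

Fix a layer. Let $\varphi$ be smooth and convex, with $\varphi(r)=0$ for $r\le-1$ and $\varphi(r)=r$ for $r\ge1$. Let $\psi\ge0$ be smooth and positive exactly on $(2h,3h)$. Let $\nu(s)$ be a smooth unit vector in $\mathbb R^2$ that turns strictly monotonically and has first coordinate at least $1/2$. For small $\varepsilon>0$, the equation

$$z=s+\varepsilon\psi(s)\varphi(\langle x,\nu(s)\rangle)$$

defines a function $s(x,z)$ that is $C^2$-close to $z$. In the layer put

$$T=-\log(4h-s),\qquad A=(0,4h)-\frac{\nabla T}{|\nabla T|^2}.$$

Split a vector $w=w_1+w_2$ into its parts tangent and normal to the level set of $T$. Differentiation gives

$$|\nabla T|^2\langle DA\,w,w\rangle=\nabla^2T(w_2,w_2)-\nabla^2T(w_1,w_1).\tag{8}$$

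The level sets are graphs of convex functions and $T_z>0$, so $\nabla^2T(w_1,w_1)\le0$. For $\varepsilon=0$ the second derivative of $T$ in the normal direction is $(4h-z)^{-2}$, so it is positive for small $\varepsilon$. Hence $A$ is monotone. It equals $(0,z)$ on the faces of the layer and where $|x-(-5,0)|\le1$.

Apply the constant forcing $(0,4h)$ to the horizontal unit disc centred at $(5,0,2h)$. Along these solutions $T$ increases at unit rate. For small $\varepsilon$ they stay in the region $\langle x,\nu(s)\rangle>1$, where the level sets are planes. By (8) the disc moves isometrically. Its velocity is normal to it, so its frame moves by parallel transport. At time $\log2$ the disc is horizontal at height $3h$, and its normal, proportional to $(-\varepsilon\psi\nu,1)$, has described a simple closed curve. So it has turned through the enclosed spherical area. This area is positive, continuous in $\varepsilon$, and tends to $0$ with $\varepsilon$. We choose $\varepsilon$ so that it equals some $\pi/m_j$ and the horizontal drift of the centre is at most $h$.

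Let $D$ be the horizontal unit disc centred at $(-5,0,0)$. The control $f_j$ lifts it to height $h$, moves its centre to $x=(5,0)$, and lifts it to height $2h$, arriving with speed $2h$. It then crosses the layer as above, stops the disc at height $4h$, moves it back to $x=(-5,0)$, and lowers it. We use the same time schedule for all $j$. The vertical forcing is $O(h)$, so $f_j$ converges to a control that moves $D$ forth and back at height $0$. ∎

The construction in $\mathbb R^4$ needs three lemmas. Fix $O\in S^2$, and let $\sigma_P$ be the half-turn of $S^2$ about $P$. A *polygon* $[X_0X_1\dots X_k]$ is a continuous path $p:[0,1]\to S^2$ near $O$ that runs through the short arcs $X_{i-1}X_i$ in order, resting at each vertex for an interval of time. We allow two *moves* from $p$ to $q$, each confined to a closed interval $I$.

- A *slide*: $p(I)$ and $q(I)$ lie in one arc of a great circle, and $p=q$ near the ends of $I$.
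- A *flip*: $p=P$ near both ends of $I$, and $q=\sigma_Pp$ on $I$.

Write $p\simeq q$ if finitely many moves lead from $p$ to $q$. Slides insert or delete collinear vertices and retraced edges. Two parametrizations of a polygon with $k$ edges differ by at most $2k$ slides, because the edges can be squeezed one by one into a short initial interval.

**Lemma 3.3.** *For every small $r>0$ there are triangles $p_j$, $j\ge0$, based at $O$ and with signed areas $2^{-j}\theta_0>0$, such that $p_j(s)\simeq p_{j+1}(2s\bmod1)$. The number of moves is bounded by an absolute constant, and the moves take place within distance $r(5/6)^j$ of $O$.*

*Proof.* Let $w$ be a polygon from $X$ to $Y$. Flipping the loop $[PX]w[YP]$ gives

$$\sigma_Pw\simeq[\sigma_PX,X]\,w\,[Y,\sigma_PY].\tag{9}$$

We claim that $[WUX]\simeq[WU'X]$ if $W\ne X$ and the triangles $[WUXW]$ and $[WU'XW]$ have equal signed areas. Let $P,Q$ be the midpoints of $WU$ and $UX$, and put $\tau=\sigma_Q\sigma_P$. This rotation sends $W$ to $X$, and its differential at $W$ is parallel transport along $[WUX]$. By equality of the areas, $U'$ gives the same rotation $\tau$. Its equator contains $P$, $Q$ and the two corresponding midpoints for $U'$. Apply (9) twice to $w=[PW]$ and delete a collinear vertex:

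$$\tau w\simeq[\tau P,P]\,w\,[WUX].$$

The same calculation, with the same $w$, holds for $U'$. Cancellation proves the claim.

Now take a small triangle $[OXYO]$, and choose $W$ on $OY$ so that $XW$ bisects its area. Let $Y^*$ be the image of $Y$ under the half-turn about the midpoint of $XW$. By (9) and the claim,

$$[WXYW]\simeq[WY^*XW]\simeq[WOXW].$$

Consequently

$$[OXYO]\simeq[OXWO]\,[OW]\,[WXYW]\,[WO]\simeq[OXWO]\,[OXWO].$$

This derivation uses a fixed number of moves, all within a fixed multiple of the diameter of the triangle from $O$. Central projection to the tangent plane at $O$ shows that $|OW|\le\frac23|OY|$ for small triangles. By symmetry we may cut $OX$ instead. Start with a sufficiently small triangle and cut the two sides alternately. Since $\sqrt{2/3}<5/6$, the lemma follows. ∎

**Lemma 3.4.** *There are a maximal monotone operator $a$ in the $(y,z)$-plane and constants $R,\delta_0>0$ with the following properties.*

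*(i) On $\{y<1\}$ the operator has nonempty values, and there it equals $(0,z)$ whenever $y\le-R$ or $|z|\ge R$.*

*(ii) For each $q_0=(y_0,0)$ with $y_0\le-R-1$ there is a continuous family of controls $g_\lambda$, $0\le\lambda\le1$, with $g_0=0$. Each $g_\lambda$ sends $q_0$ to itself, and $g_1$ sends $q_0+(\xi,0)$ to $q_0-(\xi,0)$ for $|\xi|\le\delta_0$. These solutions stay in $\{y\le-2,\ |z|\le R\}$.*

*Proof.* Let $\ddot\vartheta=\frac12\cos\vartheta$ with $\vartheta(0)=\dot\vartheta(0)=0$. Then $\dot\vartheta^2=\sin\vartheta$, and $\vartheta$ increases to $\pi$ at a finite time $T$. Put $e=(\cos\vartheta,\sin\vartheta)$ and $e^\perp=(-\sin\vartheta,\cos\vartheta)$. For a smooth function $v>0$, define $c$ by

$$c(0)=0,\qquad\dot c=v(e^\perp+\dot\vartheta e)=v\big(\dot\vartheta(\cos\vartheta-\dot\vartheta),\ \cos\vartheta+\dot\vartheta^3\big).$$

The two components change sign once each, from positive to negative, at times $t_1<t_2$. Choose $v$ on $[t_1,T]$ so that $c_z(T)>c_z(t_1)$, and then on $[0,t_1]$ so that $c_y(T)=0$. The arc $c$ is then regular and injective, and $c_y$ is comparable to $\sin\vartheta$. Extend $\vartheta$ by constants, and $v$ smoothly, a little beyond $[0,T]$. This adds two short vertical end pieces to $c$, which remains a regular injective $C^{1,1}$ arc.

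To the point $q=c+\xi e$, $|\xi|\le\delta_0$, assign the value $a=c-\xi\dot e$. For two such pairs, with primes marking the second,

$$\begin{aligned}\langle q-q',a-a'\rangle={}&|c-c'|^2+\langle\xi(e-\dot e)-\xi'(e'-\dot e'),c-c'\rangle\\&-\xi\xi'(\dot\vartheta-\dot\vartheta')\sin(\vartheta-\vartheta').\end{aligned}$$

The first term is at least a positive multiple of $|t-t'|^2$. Since $\langle e-\dot e,\dot c\rangle=0$, the others are $O(\delta_0|t-t'|^2)$. So these pairs form a monotone graph for small $\delta_0$. On the end pieces the value is $(0,z)$. Moreover,

$$a_y=c_y+\xi\dot\vartheta\sin\vartheta,\qquad q_z-a_z=\xi(\sin\vartheta+\dot\vartheta\cos\vartheta),$$

so $(q_z-a_z)^2\le a_y$ for small $\delta_0$.

The monotonicity expression between $(q,a)$ and a pair $((y,z),(0,z))$ is

$$(q_y-y)a_y+(q_z-z)(a_z-z).$$

Put $y_1=\max c_y+4$. The expression is nonnegative in each of three regions.

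- For $y\le-2$, because its second term is at least $-(q_z-a_z)^2/4$.
- For $y\le\delta_0$ and $z$ a height of an end piece, because it is nonnegative at $y=\delta_0$ and $a_y\ge0$.
- For $y\le y_1$ and $|z|$ large.

Add the values $(0,z)$ on these regions and take a maximal extension $a$. By monotonicity it equals $(0,z)$ in their interior, and by Proposition 1.2 it has nonempty values on $\{y<y_1\}$. Translate $y$ so that $y_1=1$. Then (i) holds for large $R$.

Along the arc, $\dot q+a=\dot c+c$ does not depend on $\xi$. So one forcing moves the whole segment and turns it through $\pi$. Join $q_0$ to the two end pieces through the first two regions. This gives a closed $C^1$ path $\gamma$ in $\{y\le-3,\ |z|\le R-1\}$ and the control $g_1$. We let $\gamma$ rest at $q_0$ during the last unit of time.

Put $\gamma_\lambda=q_0+\lambda(\gamma-q_0)$ and solve

$$\dot q_\lambda+a(q_\lambda)+K(q_\lambda-\gamma_\lambda)\ni\lambda g_1,\qquad q_\lambda(0)=q_0 .$$

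The operator $a$ is bounded on the compact set covered by the $\gamma_\lambda$. Monotonicity therefore gives $|q_\lambda-\gamma_\lambda|=O(1/K)$, and we fix $K$ so that this is less than $1$. By (3), $q_\lambda$ depends continuously on $\lambda$. It equals $\gamma_\lambda$ for $\lambda=0$ and $\lambda=1$. Put $g_\lambda=\lambda g_1-K(q_\lambda-\gamma_\lambda)$. During the last unit of time, $q_\lambda$ lies where $a=(0,z)$. There we multiply $q_\lambda-q_0$ by a smooth cutoff decreasing from $1$ to $0$, and redefine $g_\lambda$ by the equation. This proves (ii). ∎

Write points of $\mathbb R^4$ as $(p,z)$, and put

$$\Pi=\{p\in\mathbb R^3:|p|\le2,\ \langle p,O\rangle\le0\}.$$

Fix $M=\max(R+1,15)$ and a sufficiently small $\delta>0$. For small $h>0$ let $V_h=\{n\in S^2:|n-O|\le\delta h\}$. Let $D_h(n)$ be the horizontal two-dimensional unit disc with normal $n$ and centre $(-2MhO,0)$. A *gate of size $h$* is a monotone operator with domain $\Pi\times[-Mh,Mh]$ that equals $(0,z)$ whenever $|z|=Mh$ or $\langle p,O\rangle\le-Mh$.

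**Lemma 3.5.** *The following controls exist, with duration $O(1)$ and norm $O(h)$, the constants being absolute.*

*(i) For $P\in V_h$ there are a gate and a continuous family $f_\lambda$, $0\le\lambda\le1$, with $f_0=0$. Each $f_\lambda$ acts on $D_h(P)$ as the identity. For every $n\in V_h$, $f_1$ maps $D_h(n)$ onto $D_h(\sigma_Pn)$ by reflection in the plane through its centre perpendicular to $P$.*

*(ii) For an oriented great circle arc in $V_h$ there are a gate and a continuous family $f_{n,n',\lambda}$. It is defined when $n,n'$ lie on the arc, $n'$ does not precede $n$, $0\le\lambda\le1$, and either $\lambda=1$ or $n=n'$. These controls vanish for $\lambda=0$, and map $D_h(n)$ onto $D_h(n')$ by parallel transport along the arc.*

*Proof.* (i) Put $y=h^{-1}\langle p+2MhO,P\rangle-2M$, so that $|y-h^{-1}\langle p,O\rangle|\le3\delta<1$ for $|p|\le2$. With $a$ from Lemma 3.4, the operator

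$$G(p,z)=\{h(\alpha_1P,\alpha_2):\alpha\in a(y,z/h)\}$$

is a gate. Use the controls of that lemma for $q_0=(-2M,0)$, embedded and scaled in the same way. The component of $p$ perpendicular to $P$ stays constant. In the $(y,z/h)$-plane, $D_h(P)$ projects to $q_0$, and $D_h(n)$ projects to a horizontal segment centred at $q_0$ of half-length at most $2\delta\le\delta_0$. The assertions follow.

(ii) Choose orthonormal coordinates in which the arc is $n(\phi)=(-\sin\phi,\cos\phi,0)$, with $\phi$ decreasing from $0$ within $[-3\delta h,0]$. Introduce polar coordinates by $p_1+10=r\cos\phi$ and $p_2+h=r\sin\phi$. On $\Pi$ we have $8\le r\le13$ and $-1<\phi\le h$. With $\kappa=1/400$, put

$$g=\kappa(\phi+h-|z|)_+,\qquad G=(g\,r\,n(\phi),\ z).$$

For two points, the monotonicity expression equals

$$(g-g')rr'\sin(\phi-\phi')+(z-z')^2.$$

If $|\phi-\phi'|\ge|z-z'|$, the first term is nonnegative. Otherwise its modulus is at most $338\kappa(z-z')^2$. Also, $g\ne0$ implies $|z|<2h$ and $\langle p,O\rangle>-15h$. So $G$ is a gate.

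Lift $D_h(n(\phi))$ to height $\phi+h$. Then translate it horizontally until its centre has polar coordinates $(10,\phi)$ and $p_3=0$. During this motion all its points have polar angle at most $\phi$, and $g=0$ on the disc. At the end it lies in the half-plane of angle $\phi$.

Let $\phi(t)$ decrease smoothly to the desired value in unit time, with a fixed profile that is constant near both ends and satisfies $|\dot\phi|\le6\delta h$. By vertical forcing alone, keep the disc at height

$$z=\phi+h+\dot\phi/\kappa\ge0.$$

Then $g=-\dot\phi$ on the disc, so it rotates about the polar axis as prescribed. This rotation is parallel transport along the arc. Finally, return by reversing the approach path that belongs to the new angle. When $n=n'$, the disc merely goes out, waits and returns. In that case we let it travel only the fraction $\lambda$ of the approach path. ∎

**Proposition 3.6.** *There are a maximal monotone operator $A$ in $\mathbb R^4$, a two-dimensional unit disc $D\subset A^{-1}(0)$, and a continuous family of controls $f_\theta$, $-\pi\le\theta\le\pi$, such that $f_\theta$ rotates $D$ through the angle $\theta$.*

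*Proof.* Fix a small $h_0$, put $h_j=h_0(5/6)^j$, and apply Lemma 3.3 with $r=\delta h_0$. By *stage $j$* we mean the moves from $p_j(s)$ to $p_{j+1}(2s\bmod1)$. For each flip in stage $j$ take one gate of size $h_j$. For each slide take two, one for each orientation of its arc. Add to stage $0$ three gates for the oriented sides of $p_0$.

Stack the slabs of these gates downwards, stage by stage and without gaps, so that they accumulate at $z=0$. Let $b$ be continuous, with $b(0)=0$ and with slope $\mu_j=h_j^{-1/2}$ on the slabs of stage $j$. On these slabs $z=O(h_j)$ and $b(z)=O(h_j^{1/2})$. On the slab of a gate $G$ with middle height $z_*$, put

$$A(p,z)=\mu_jG(p,z-z_*)+(0,b(z_*)),$$

and put $A=0$ on $\Pi\times\{0\}$. This operator is monotone, and we take a maximal extension. Let $D(n)\subset\Pi\times\{0\}$ be the unit disc with normal $n$ and centre $(-|n-O|O,0)$, and let $D=D(O)$.

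Consider a move $p\to q$ of stage $j$ on an interval $I$. We construct controls, continuous in $s$ and zero outside the interior of $I$, that map $D(p(s))$ onto $D(q(s))$. Choose continuous functions $\chi,\lambda:[0,1]\to[0,1]$ vanishing outside the interior of $I$, with $\chi=1$ on the support of $\lambda$. We require $\lambda=1$ on $I$ except near its ends, where $p=q$ for a slide and $p=P$ for a flip.

The route to a gate takes the centre horizontally to $(-2Mh_jO,0)$ and then up to height $z_*$. Along this route $A=(0,b(z))$ on the whole disc, since only gates of size at most $h_j$ are met. Let the disc travel the fraction $\chi(s)$ of the route in time $h_j^{1/2}$. Apply the control of Lemma 3.5 with parameter $\lambda(s)$, rescaled as $\mu_jf(\mu_jt)$ and added to the forcing that holds the disc at its current height. Then return to $z=0$ in the same manner. For a slide we use its two gates in succession, each moving the normals that must go in its direction. All controls of stage $j$ have norm and total duration $O(h_j^{1/2})$.

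We now define a control $F_s$ for $0\le s\le1$. First use the three additional gates to carry the normal of $D$ along the triangle $p_0$ as far as $p_0(s)$. Then apply the stages $j=0,1,2,\dots$ in succession, stage $j$ with the parameter $2^js\bmod1$. The controls of each stage vanish at the parameters $0$ and $1$. Their durations are summable and their norms tend to zero. Hence $F_s$ is a continuous family of controls on a finite interval.

Before stage $j$ the disc is $D(p_j(2^js\bmod1))$. We claim that the image of a fixed frame of $D$, viewed as a function of $s$, is parallel along this polygon. This holds for $j=0$ by construction. A slide preserves the property, because it acts by parallel transport within one great circle. A flip preserves it too, because the reflection $-\sigma_P$ takes parallel frames along $p$ to parallel frames along $\sigma_Pp$ and fixes the frames at $P$.

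Let $s=k2^{-j}$. Up to this parameter the polygon has gone $k$ times around a triangle of area $2^{-j}\theta_0$, and all later controls vanish at $s$. So $F_s$ rotates $D$ through $s\theta_0$. By (3) and density, this holds for all $s\in[0,1]$. Finally choose $m$ with $m\theta_0\ge3\pi$, and let $f_\theta$ consist of $m$ repetitions of $F_s$ with $s=(\theta+2\pi)/(m\theta_0)$. ∎

**Theorem 3.7.** *Suppose that $(N,\Gamma)$ satisfies none of (C1), (C2), (C3). Then there are a maximal monotone operator $A$ in $\mathbb R^N$ with $A^{-1}(0)\ne\varnothing$, an almost periodic $f$ with $\operatorname{Mod}(f)\subset\Gamma$, and a bounded solution $u$ of (2) such that $\frac1T\int_0^Tu$ has no limit as $T\to\infty$. In particular, $u$ is not asymptotically almost periodic.*

*Proof.* Either $N\ge3$ and $\Gamma\cap\mathbb Q\gamma$ is not cyclic for some positive $\gamma\in\Gamma$, or $N\ge4$ and $\Gamma$ contains $\gamma>0$ and $\alpha\gamma$ with $\alpha$ irrational. By taking a product with the identity operator, we may assume $N=3$ in the first case and $N=4$ in the second. We use Lemma 3.2 and Proposition 3.6 respectively.

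Extend the controls by a long interval of zero forcing, so that the mean of each solution starting in $D$ is within $1/10$ of its initial value. We place this interval at the beginning. Rescale time, multiplying $A$ and the controls by the same constant, so that the total duration is $L=2\pi/\gamma$. The forcing will consist of one control on each interval $[kL,(k+1)L]$.

A solution starting on the boundary circle of $D$ is bounded, and at time $kL$ it has turned through some angle $\Theta_k$. It suffices to find integers $N_J\to\infty$ such that

$$\Theta_k\equiv J\pi\pmod{2\pi}\quad\text{for at least nine tenths of the integers }0\le k<N_J.\tag{10}$$

Indeed, the means of $\cos\Theta_k$ over these ranges are then alternately at least $4/5$ and at most $-4/5$.

*First case.* The set of positive integers $m$ with $\gamma/m\in\Gamma$ is unbounded and closed under least common multiples. Choose in it $1=N_0\mid N_1\mid N_2\mid\cdots$ with $\sum_j2m_jN_{j-1}/N_j<1/10$. The sets

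$$S_j=\{\pm iN_{j-1}:1\le i\le m_j\}+N_j\mathbb Z$$

are disjoint, since $S_j\subset N_{j-1}\mathbb Z\setminus N_j\mathbb Z$. On the $k$th interval use $f_j$ if $k\in S_j$, and $f_\infty$ if $k$ lies in none of these sets. Since $f_j\to f_\infty$, the forcing is a uniform limit of continuous $N_jL$-periodic functions. So its module lies in $\Gamma$.

For $0\le k<N_J$, only the sets $S_j$ with $j\le J$ contribute to $\Theta_k$. Each contributes $\pi$ modulo $2\pi$, except for a fraction $2m_jN_{j-1}/N_j$ of these $k$. This gives (10).

*Second case.* Put $N_0=1$, and suppose that $N_{j-1}$ has been chosen. Take a finitely supported $w:\mathbb Z\to[0,1]$ that equals $1$ on $[0,N_{j-1}]$ and has increments of modulus at most $2^{-j}$. Take a continuous $\tau:\mathbb R/\mathbb Z\to[0,1]$ with $\tau(0)=1$, supported in a short arc. We require that the translates of this arc by $k\alpha$, for $k$ within distance $1$ of the support of $w$, be disjoint and have total length less than $2^{-j}/10$. Put

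$$\psi_j(x)=\pi-\pi\sum_kw(k)\tau(x-k\alpha).$$

Then $|\psi_j(x+\alpha)-\psi_j(x)|\le2^{-j}\pi$, and $\psi_j(k\alpha)=0$ for $0\le k\le N_{j-1}$. By equidistribution, there is $N_j>N_{j-1}$ such that $\psi_1(k\alpha)=\dots=\psi_j(k\alpha)=\pi$ for at least nine tenths of the integers $0\le k<N_j$.

The function $\rho(x)=\sum_{j\ge1}(\psi_j(x+\alpha)-\psi_j(x))$ is continuous, and $|\rho|\le\pi$. On the $k$th interval use $f_{\rho(k\alpha)}$. The resulting forcing is $F(t/L,\alpha t/L)$, where

$$F(x_1,x_2)=f_{\rho(x_2-\alpha x_1)}(Lx_1),\qquad0\le x_1\le1,$$

is continuous on $\mathbb R^2/\mathbb Z^2$. Its module therefore lies in $\mathbb Z\gamma+\mathbb Z\alpha\gamma$. Finally $\Theta_k=\sum_j\psi_j(k\alpha)$, which gives (10). ∎

Subgroups of finitely generated abelian groups are finitely generated, so Theorems 2.7 and 3.7 have the following consequence.

**Corollary 3.8.** *Every bounded solution of (2) is asymptotically almost periodic, for all maximal monotone operators in $\mathbb R^N$ and all continuous quasi-periodic $f$, if and only if $N\le3$.*

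## 4. APPLICATION TO THE PROXIMAL POINT ALGORITHM

We return to (1). Put $s_0=0$ and $s_n=\lambda_1+\dots+\lambda_n$. Given a positive nonincreasing function $\varepsilon$ on $[0,\infty)$, consider steps and errors with

$$s_n\to\infty,\qquad\lambda_n\le\varepsilon(s_{n-1}),\qquad e_n=\lambda_nf(s_n).\tag{11}$$

Such steps always exist, for example $\lambda_n=\varepsilon(s_{n-1})$. Let $\bar y_n=s_n^{-1}\sum_{i=1}^n\lambda_iy_i$. The proof below uses the comparison with restarted trajectories found in [1, Theorem 2.3] and [4]; see also [17].

**Theorem 4.1.** *(i) Suppose that (C1), (C2) or (C3) holds. Let $A$ be maximal monotone in $\mathbb R^N$, and let $f$ be almost periodic with $\operatorname{Mod}(f)\subset\Gamma$. There is a function $\varepsilon$, depending on $A$ and $f$, such that every bounded sequence given by (1) and (11) satisfies $y_n-v(s_n)\to0$ for an almost periodic solution $v$ of (2). Moreover, $\{\bar y_n\}$ converges.*

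*(ii) Suppose that none of these conditions holds. Then there are such $A$ and $f$, with $A^{-1}(0)\ne\varnothing$, a point $y_0$ and a function $\varepsilon$, for which every sequence given by (1) and (11) is bounded and $\{\bar y_n\}$ diverges.*

*Proof.* For a fixed initial value in $\overline{\mathcal D(A)}$ and a fixed continuous forcing, the implicit scheme converges to the solution uniformly on $[0,2]$ as its mesh tends to zero [6]. The scheme and the solution are both Lipschitz in these data, uniformly in the mesh. So the convergence is uniform over bounded initial values and forcings in $\Omega$.

Fix $\eta,r>0$. Choose $\delta_k\downarrow0$, with $\delta_0\le1$, such that mesh at most $\delta_k$ gives error at most $2^{-k}\eta$ for initial values of norm at most $r+k$. Put $\varepsilon=\delta_k$ on $[k,k+1)$.

Let $n_k$ be the first index with $s_{n_k}\ge k$, and let $u_k$ solve (2) with $u_k(s_{n_k})=y_{n_k}$. As long as $|y_{n_l}|\le r+l$ for $l\ge k$, inequality (3) gives

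$$|u_{k+1}(t)-u_k(t)|\le2^{-k}\eta\quad(t\ge s_{n_{k+1}}),\qquad|y_n-u_k(s_n)|\le2^{1-k}\eta\quad(n\ge n_k).\tag{12}$$

We also note that, since $\lambda_n\to0$, the weighted means of the samples of a bounded uniformly continuous function differ from its time averages by $o(1)$.

(i) The estimates (12) hold for all large $k$, and these $u_k$ are bounded. By Theorem 2.7, each is asymptotic to an almost periodic solution $v_k$. The supremum norm of an almost periodic function equals the upper limit of its modulus at $+\infty$. Hence $\|v_{k+1}-v_k\|_\infty\le2^{-k}\eta$. The uniform limit $v$ is an almost periodic solution, and (12) gives $y_n-v(s_n)\to0$. Thus $\bar y_n$ tends to the mean value of $v$.

(ii) Take $A$, $f$ and $u$ from the proof of Theorem 3.7. The solution $u$ is uniformly continuous, and its averages have two cluster points at distance greater than $1$. Choose $y_0=u(0)$, $\eta=1/10$ and $r=1+\sup|u|$. By induction, (12) holds with $k=0$ for all $n$, so $|y_n-u(s_n)|\le1/5$. Hence $\{y_n\}$ is bounded and $\{\bar y_n\}$ diverges. ∎
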